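# Ladder Weighting: Team-Optimal Policies from Single-Agent Learning in Supermodular Cooperative Games

Claude

*Autonomous unpublished manuscript*

## Abstract

Weighted value factorization methods such as WQMIX and POW aim to recover an optimal decentralized policy under non-monotonic rewards without traversing the joint action space. Their analyses give no bound on the cost of training. We reach this aim at polynomial cost for *stag hunts*: cooperative games whose return is supermodular on a product of policy lattices. We assume that each agent knows its least and greatest policy.

Each agent keeps a ladder of policies and trains every rung against teammates drawn from nearby rungs. We prove that, at every approximate equilibrium of this scheme, the middle rung lies between two near-optimal joint policies. A small random weight on the extreme policies makes the middle rung itself near-optimal. For $n$ agents, $\mathrm{poly}(n,1/\varepsilon)$ calls to any single-agent learner of inverse-polynomial accuracy therefore give a joint policy that is $\varepsilon$-optimal in expectation. The number of calls does not depend on the size of the policy spaces.

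As a consequence, we obtain fully polynomial time and sample bounds for finite-horizon Dec-POMDPs with correlated private initial observations, independent lattice-preserving private dynamics, and supermodular rewards. The exponents are large, and the results are theoretical.

## 1 Introduction

In cooperative multi-agent reinforcement learning (MARL), agents train together and then act on their own observations. Value factorization supports this by learning one utility per agent. VDN (Sunehag et al., 2018) adds the utilities, and QMIX (Rashid et al., 2018) mixes them monotonically. Both can settle on a safe but inferior policy when partial cooperation is punished.

WQMIX (Rashid et al., 2020) responds by giving optimal joint actions more training weight, but finding those actions requires an exponential search. POW (Huang et al., 2024) replaces the search with a module that recognizes *potentially optimal* joint actions by comparison with the current greedy one. Its authors argue that the recognized set contains the optimum and contracts toward it. They also identify the Stag Hunt as the core of the non-monotonicity problem.

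That analysis assumes that losses over all joint actions have been minimized, so it leaves open how long recognition takes. Even in a stag hunt, a better joint action can be exponentially rare. Give $n$ agents binary actions, let $C$ be an unknown half of the agents, and set

$$J(a)=\tfrac12\prod_{i\in C}a_i+\tfrac12\prod_{i\notin C}(1-a_i).\tag{1}$$

For $n\ge4$, the all-zero and all-one actions are equilibria of value $1/2$, and exactly one joint action is better. From either equilibrium, independent exploration at any common rate $\gamma$ samples that action with probability $(\gamma(1-\gamma))^{n/2}\le2^{-n}$.

Sequential tasks add a second difficulty. The agents must coordinate entire policies, and each agent has exponentially many. A single-agent learner can search one agent's policies efficiently, but alternating such searches only finds an equilibrium.

We show that, in stag hunts, the same single-agent learners find the team optimum once their *training partners* are suitably weighted. Each agent keeps a sequence of policies, which we call a ladder, with its least policy fixed at the bottom and its greatest at the top. Each rung is trained against teammates from nearby rungs. The construction adapts ideas from global games (Carlsson and van Damme, 1993) and spatially coupled codes (Kudekar et al., 2011; Yedla et al., 2014). Our analysis holds for inexact learners and arbitrarily large policy lattices.

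For stag hunts with known extreme policies, our contributions are:

- **A guarantee for every approximate equilibrium.** The middle rung lies between two near-optimal joint policies (Theorem 1). With a random weight on the extremes, it is near-optimal in expectation (Theorem 2).
- **A reduction from team optimality to single-agent learning.** The number of calls is polynomial in $n$ and $1/\varepsilon$ and independent of the policy spaces (Theorem 3). The algorithm has no joint critic and uses no lattice operations.
- **A fully polynomial sequential result.** For Dec-POMDPs with independent lattice-preserving private dynamics and supermodular rewards, a near-optimal decentralized policy can be learned from the team reward (Theorem 4).

## 2 Preliminaries

Agent $i\in\{1,\dots,n\}$ has a finite set $\Pi_i$ of policies. A joint policy $x\in\Pi=\prod_i\Pi_i$ has expected return $J(x)\in[0,1]$, and $J^*=\max_xJ(x)$. Every finite-horizon Dec-POMDP with finite observation and action sets has this form after rescaling. We write $x_{-i}$ for the teammates of agent $i$. A distribution in an argument of a function denotes an expectation.

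**Definition 1 (Stag hunt).** The game is a *stag hunt* if each $\Pi_i$ is a lattice and, with operations taken agent by agent,

$$J(x\vee y)+J(x\wedge y)\ge J(x)+J(y)\qquad\text{for all }x,y\in\Pi.\tag{2}$$

The least and greatest policies of agent $i$ are denoted $\bot_i$ and $\top_i$.

Condition (2) is supermodularity (Topkis, 1998). It implies that greater commitment by one agent is worth more when its teammates commit more. It does not require $J$ to be monotone, and it allows many suboptimal equilibria. The optimum need not be $\bot$ or $\top$, as (1) shows.

**Influence.** Let $\ell_i=\max_{p,q,x_{-i}}|J(p,x_{-i})-J(q,x_{-i})|$. We fix a known bound $\Lambda>0$ with $\Lambda\ge\sum_i\ell_i$. One can always take $\Lambda=n$. If $J$ is an average of $[0,1]$-valued terms that each involve at most $r$ agents, one can take $\Lambda=r$.

**Single-agent learners.** An *$\eta$-accurate learner* for agent $i$ trains against frozen teammates drawn from a given distribution $P$ on $\Pi_{-i}$. It returns a policy $p\in\Pi_i$ with

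$$\mathbb E\Big[\max_{q\in\Pi_i}J(q,P)-J(p,P)\Big]\le\eta.$$

Each call uses fresh randomness. We assume nothing else about the learner.

## 3 Method

### 3.1 Architecture Overview

Fix an integer width $w\ge3$ and let $M=w^2+w$. A *ladder* $x$ assigns a policy $x_i^u\in\Pi_i$ to each agent $i$ and each rung $u\in\mathbb Z$. The rungs with $|u|\le M$ are trained. The others are fixed:

$$x_i^u=\bot_i\quad(u<-M),\qquad x_i^u=\top_i\quad(u>M).$$

Only the middle rung $x^0=(x_1^0,\dots,x_n^0)$ is used at execution time.

For $t\in\mathbb Z$, let $\sigma^t$ be the distribution in which each agent independently plays a uniformly random rung from the window $\{t+1,\dots,t+w\}$. We do not require the trained policies to increase along the ladder.

### 3.2 Weighting Function

Fix *anchor weights* $0\le\lambda\le\beta\le1$. Rung $u$ of agent $i$ is trained to maximize

$$G_i^u(p)=\frac1w\sum_{t=u-w}^{u-1}J(p,\sigma^t_{-i})+\lambda J(p,\top_{-i})+(\beta-\lambda)J(p,\bot_{-i}).\tag{3}$$

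The sum runs over the windows that contain $u$. Dividing the weights in (3) by $1+\beta$ gives a distribution $P_i^u$ over teammates, so maximizing $G_i^u$ is a single-agent problem.

The *regret* of a rung and of the whole ladder are

$$\rho_i^u=\max_pG_i^u(p)-G_i^u(x_i^u),\qquad \rho(x)=\sum_i\sum_{|u|\le M}\rho_i^u.$$

An approximate equilibrium is a ladder with small $\rho$. The anchor weights amount to replacing the return by

$$F_\lambda(y)=J(y)+\sum_i\big[\lambda J(y_i,\top_{-i})+(\beta-\lambda)J(y_i,\bot_{-i})\big].\tag{4}$$

The values of $F_\lambda-J$ lie in an interval of length $\beta\Lambda$. When $\beta=0$ we have $F_\lambda=J$.

### 3.3 Recognition of Optimal Joint Policies

The regret measures only unilateral deviations. Nevertheless, it locates the middle rung relative to the global optimum.

**Theorem 1 (Containment).** *In a stag hunt, for every ladder $x$ there are joint policies $\underline y\le x^0\le\overline y$ with*

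$$\min\{F_\lambda(\underline y),F_\lambda(\overline y)\}\ \ge\ \max F_\lambda-\rho(x)-\frac{4\Lambda}{w}.$$

To find $\overline y$, the proof starts at an optimal joint policy and joins it with the rungs one after another, from the bottom to beyond the middle. If this lowered the return substantially, supermodularity would give some rungs a profitable downward deviation. The joins occur only in the proof.

If $F_\lambda$ has a unique maximizer with a gap above $\rho+4\Lambda/w$, then Theorem 1 forces $x^0$ to equal it. With near-ties, a policy between two good ones can be poor. Choosing $\lambda$ at random removes this problem.

**Theorem 2 (Near-optimality of every approximate equilibrium).** *Consider a stag hunt and let $\beta=w^{-1/3}$. There is a function $D:[0,\beta]\to[0,\infty)$, depending only on the game and $w$, whose average is at most $2\Lambda\beta$ and which satisfies*

$$J^*-J(x^0)\le17\Lambda\beta+D(\lambda)+\frac{4\rho(x)}{\beta^2}$$

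*for every $\lambda\in[0,\beta]$ and every ladder $x$.*

For most $\lambda$, the return is almost additive across agents on the interval $[\underline y,\overline y]$. On that interval, individual optimality implies joint optimality, as it does for VDN.

### 3.4 Iterative Weighted Training

Theorems 1 and 2 apply to any procedure that makes $\rho$ small. Algorithm 1 is a simple one.

> **Algorithm 1: Ladder training**
>
> **Input:** extreme policies $\bot_i,\top_i$; single-agent learners; parameters $w,\beta,K$.
>
> 1. Draw $\lambda$ uniformly from $[0,\beta]$ and, independently, $k$ uniformly from $\{0,\dots,K-1\}$.
> 2. Initialize the trained rungs arbitrarily.
> 3. Repeat $k$ times: draw an agent $i$ and a rung $u\in\{-M,\dots,M\}$ uniformly, run agent $i$'s learner against $P_i^u$, and store the result in $x_i^u$.
> 4. Return $x^0$.

**Theorem 3 (Convergence of weighted training).** *Run Algorithm 1 on a stag hunt with $K=18nw^5$ and learners of accuracy $\eta\le\Lambda/(6nw^3)$.*

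*(a) If $\beta=w^{-1/3}$, then $\mathbb E[J^*-J(x^0)]\le27\Lambda w^{-1/3}$. For $0<\varepsilon\le\Lambda$, expected error $\varepsilon$ is thus reached with $O(n(\Lambda/\varepsilon)^{15})$ calls.*

*(b) Suppose that one joint policy beats all others by at least $g>0$. If $\beta=0$ and $w=\lceil12\Lambda/g\rceil$, that policy is returned with probability at least $3/4$, using $O(n(\Lambda/g)^5)$ calls.*

Neither bound involves $|\Pi_i|$ or the dimension of the lattices. For bounded $\Lambda$, the number of calls is linear in the number of agents. All proofs are in Appendix A.

## 4 Applications

### 4.1 Matrix Games and Single Commitments

Consider the payoff matrix

$$\begin{pmatrix}8&-12&-12\\-12&0&0\\-12&0&c\end{pmatrix},\qquad c\ge0.$$

The case $c=0$ is the standard non-monotonic test of Son et al. (2019). Its adjacent mixed differences are $32,0,0,c$, so it is a stag hunt after rescaling. The two-predator capture matrix of Huang et al. (2024) is also a stag hunt, with *capture* as the top action. So is (1), which Theorem 3(b) solves with $O(n^6)$ calls. For explicit one-step games like these, classical submodular minimization already gives polynomial algorithms.

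The reduction also applies when each "action" is an entire policy. Let the agents act in arbitrary independent finite POMDPs. Suppose that policy $x_i$ earns an individual return $v_i(x_i)$ and triggers a binary event $Z_i$, such as reaching the prey in time. Let

$$J(x)=\sum_iv_i(x_i)+\mathbb E f(Z_1,\dots,Z_n),$$

where $f$ is supermodular. Order $\Pi_i$ by $\Pr(Z_i=1)$, breaking ties arbitrarily. The multilinear extension of $f$ is supermodular, so (2) holds.

### 4.2 Predator–Prey with Private Dynamics

We next let the agents interact at every step.

**Definition 2 (Ordered Dec-POMDP).** The horizon is $H$. Let $O$ be a finite set and let $S$ and $A$ be finite lattices.

1. A hidden scenario $\theta$ and private observations $o_1,\dots,o_n\in O$ are drawn from an arbitrary finite joint distribution. The initial state $s_{i,1}\in S$ is a function of $o_i$.
2. At step $h$, the feasible state–action pairs of agent $i$ form a known sublattice $X_{i,h}(o_i)\subseteq S\times A$. Every state has a feasible action.
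3. The next state is $s_{i,h+1}=\psi_{i,h}(o_i,s_{i,h},a_{i,h},\omega_{i,h})$. The noises $\omega_{i,h}$ are finite-valued, mutually independent, and independent of $(\theta,o)$. For fixed $o_i$ and $\omega_{i,h}$, the map $\psi_{i,h}$ preserves joins and meets of feasible pairs.
4. The team reward at step $h$ lies in $[0,1/H]$. Given the trajectory so far, its mean is $r_h\big(\theta,(s_{i,h},a_{i,h})_{i=1}^n\big)$. For each $\theta$, this function is supermodular in the pairs.

A decentralized policy of agent $i$ uses $o_i$ and the agent's own past and present states and actions. Rewards are used only for training.

For example, put each predator on its own trail $S=A=\{0,\dots,L\}$. It picks a target $a$ with $|a-s|\le1$, and it reaches the target unless it slips and stays in place. After rescaling, the reward may be any sum of the following terms, each of which may depend on $\theta$ and $h$:

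- an arbitrary function of one predator's position;
- a movement cost $-|a_i-s_i|$ or a separation cost $-|s_i-s_j|$;
- a prize when all members of a coalition, of any size, have passed given positions;
- a penalty when some members of a coalition have done so but others have not.

**Theorem 4 (Polynomial learning of the team optimum).** *Consider an ordered Dec-POMDP whose initial distribution, transitions and rewards are unknown. With probability at least $1-\zeta$, one can learn deterministic policies $a_{i,h}=\pi_{i,h}(o_i,s_{i,h})$ whose return is within $\varepsilon$ of the best history-dependent decentralized policy. The number of episodes and the running time are polynomial in $n,H,|O|,|S|,|A|,1/\varepsilon$ and $\log(1/\zeta)$.*

The lattice used in the proof has one coordinate for every noise history, so its dimension can be exponential in $H$. This is where the size independence of Theorem 3 is needed.

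### 4.3 Ablations

The next result shows what fails when an assumption or a component is removed.

**Proposition 1.**

*(a) Extreme policies. Suppose that $\bot$ and $\top$ are not given, and let $0<\eta\le1$. For any algorithm that uses $N$ episodes or calls in total, there are a binary stag hunt with gap $1$ and $\eta$-accurate learners for which it finds the optimum with probability at most $(2N/\eta+1)2^{-n}$.*

*(b) Supermodularity in an agent's own policy. If (2) is weakened to increasing differences between agents, optimization to inverse-polynomial accuracy is NP-hard, even with four policies per agent.*

*(c) Window width. The term $4\Lambda/w$ in Theorem 1 cannot be replaced by anything smaller than $\Lambda/(2w)$.*

*(d) Anchor weights. For $\beta=0$, there is a two-agent stag hunt with a ladder satisfying $\rho=2/w$ and $J^*-J(x^0)=1$.*

## 5 Related Work

**Value decomposition in MARL.** QTRAN (Son et al., 2019), WQMIX and POW address non-monotonic rewards with auxiliary joint value functions. Ye et al. (2022) and Tao et al. (2026) show that existing factorization methods can have suboptimal stable points. They propose a centralized sequential reformulation and a multi-round improvement scheme, respectively. These methods target general games and have no global guarantee at a cost polynomial in $n$. We take from POW the plan of proving containment and then convergence. Our weights are on training partners, and the containing set is an order interval.

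**Independent learning and decentralized planning.** Independent learners reach Nash equilibria in Markov potential games (Leonardos et al., 2022), including partially observed games with decoupled dynamics (Jordan and Kamgarpour, 2026). Such equilibria can be far from optimal. Optimal planning is NEXP-complete for Dec-POMDPs (Bernstein et al., 2002) and NP-complete with independent transitions and observations (Becker et al., 2004). Theorem 4 gives a class in which the team optimum can be approximated in fully polynomial time.

**Submodular optimization.** Maximizing a supermodular set function is a classical tractable problem (Lovász, 1983), also under bandit feedback (Hazan and Kale, 2012). Algorithms are known for products of chains (Bach, 2019), diamonds (Kuivinen, 2011) and finite modular lattices (arXiv:2612.47210). They work with an explicit description of the lattice, and their cost grows with that description. Algorithm 1 accesses each lattice only through a learner and two extreme elements.

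**Global games and spatial coupling.** These are the closest ideas. Noisy private signals can select potential maximizers in games with strategic complementarities (Carlsson and van Damme, 1993; Frankel et al., 2003; see also Morris and Ui, 2005). Those results concern vanishing perturbations and do not bound computation.

In coding theory, spatial coupling drives a monotone recursion to the global optimum of its potential (Kudekar et al., 2011; Yedla et al., 2014). Our overlapping windows, fixed boundary, coupled potential and shifting argument come from that work. Yedla et al. analyze the extremal fixed point of an exact, smooth recursion, with constants that depend on its derivatives. Best responses are discontinuous, and approximate ones need not preserve any order. Theorem 1 handles every ladder, with a constant that depends only on $\Lambda$. The random tie-breaking in Theorem 2 is in the spirit of the isolation lemma (Mulmuley et al., 1987).

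## 6 Conclusions and Limitations

In supermodular cooperative games with known extreme policies, reweighting training partners reduces team optimality to polynomially many single-agent learning problems. The reduction is independent of the size of the policy spaces, and it yields fully polynomial learning for ordered Dec-POMDPs.

The exponents are too large for the stated parameters to be practical, and we report no experiments. Each learner must be near-optimal over its whole policy lattice. Theorem 4 excludes tasks in which one agent changes another's observations or transitions. In particular, it does not cover SMAC or the full grid-world predator–prey benchmark.

## References

- F. Bach. Submodular functions: from discrete to continuous domains. *Mathematical Programming*, 2019.
- R. Becker, S. Zilberstein, V. Lesser, C. Goldman. Solving transition independent decentralized Markov decision processes. *JAIR*, 2004.
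- D. Bernstein, R. Givan, N. Immerman, S. Zilberstein. The complexity of decentralized control of Markov decision processes. *Mathematics of Operations Research*, 2002.
- H. Carlsson, E. van Damme. Global games and equilibrium selection. *Econometrica*, 1993.
- D. Frankel, S. Morris, A. Pauzner. Equilibrium selection in global games with strategic complementarities. *Journal of Economic Theory*, 2003.
- E. Hazan, S. Kale. Online submodular minimization. *JMLR*, 2012.
- C. Huang, S. Zhu, J. Zhao, et al. Potentially optimal joint actions recognition for cooperative multi-agent reinforcement learning. arXiv:2405.08036, 2024.
- C. Jin, A. Krishnamurthy, M. Simchowitz, T. Yu. Reward-free exploration for reinforcement learning. *ICML*, 2020.
- P. Jordan, M. Kamgarpour. Independent learning of Nash equilibria in partially observable Markov potential games with decoupled dynamics. arXiv:2605.06377, 2026.
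- S. Kudekar, T. Richardson, R. Urbanke. Threshold saturation via spatial coupling: why convolutional LDPC ensembles perform so well over the BEC. *IEEE Transactions on Information Theory*, 2011.
- F. Kuivinen. On the complexity of submodular function minimisation on diamonds. *Discrete Optimization*, 2011.
- S. Leonardos, W. Overman, I. Panageas, G. Piliouras. Global convergence of multi-agent policy gradient in Markov potential games. *ICLR*, 2022.
- L. Lovász. Submodular functions and convexity. In *Mathematical Programming: The State of the Art*, 1983.
- S. Morris, T. Ui. Generalized potentials and robust sets of equilibria. *Journal of Economic Theory*, 2005.
- K. Mulmuley, U. Vazirani, V. Vazirani. Matching is as easy as matrix inversion. *Combinatorica*, 1987.
- T. Rashid et al. QMIX: monotonic value function factorisation for deep multi-agent reinforcement learning. *ICML*, 2018.
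- T. Rashid, G. Farquhar, B. Peng, S. Whiteson. Weighted QMIX. *NeurIPS*, 2020.
- K. Son et al. QTRAN: learning to factorize with transformation for cooperative multi-agent reinforcement learning. *ICML*, 2019.
- P. Sunehag et al. Value-decomposition networks for cooperative multi-agent learning based on team reward. *AAMAS*, 2018.
- L. Tao et al. Breakthrough the suboptimal stable point in value-factorization-based multi-agent reinforcement learning. arXiv:2604.05297, 2026.
- D. Topkis. *Supermodularity and Complementarity*. Princeton University Press, 1998.
- J. Ye, C. Li, J. Wang, C. Zhang. Towards global optimality in cooperative MARL with the transformation and distillation framework. arXiv:2207.11143, 2022.
- A. Yedla, Y.-Y. Jian, P. Nguyen, H. Pfister. A simple proof of Maxwell saturation for coupled scalar recursions. *IEEE Transactions on Information Theory*, 2014.
- *A polynomial time algorithm for minimizing submodular functions on modular lattices.* arXiv:2612.47210.

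## Appendix A: Proof of Theorems

Write $F=F_\lambda$ and define

$$e_i(p)=J(p,\top_{-i})-J(p,\bot_{-i}),\qquad e(y)=\sum_ie_i(y_i).$$

Each term added to $J$ in (4) is a nonnegative multiple of a supermodular function of one coordinate. Hence $F$ is supermodular. Comparing (3) and (4) gives

$$G_i^u(p)-G_i^u(q)=\frac1w\sum_{t=u-w}^{u-1}\big[F(p,\sigma^t_{-i})-F(q,\sigma^t_{-i})\big].\tag{5}$$

### A.1 Lemma 1 (Increments)

*(i) If $q\le p$ in $\Pi_i$, then $F(p,y_{-i})-F(q,y_{-i})$ is nondecreasing in $y_{-i}$. Its values lie in an interval of length $e_i(p)-e_i(q)$.*

*(ii) Each $e_i$ is nondecreasing, and $e(\top)-e(\bot)\le2\Lambda$.*

*(iii) If $y\le y'$, then $F(y')-F(y)\ge\sum_i[F(y_i',y_{-i})-F(y)]$.*

*(iv) For $|u|\le M$ and every $q\in\Pi_i$, we have $G_i^u(q\vee x_i^u)-G_i^u(q)\ge-\rho_i^u$.*

*Proof.* (i) For $y_{-i}\le y'_{-i}$, apply supermodularity to $(p,y_{-i})$ and $(q,y'_{-i})$. This gives monotonicity. The extreme values are attained at $\bot_{-i}$ and $\top_{-i}$. They differ by $e_i(p)-e_i(q)$, because the anchor terms cancel.

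(ii) Monotonicity follows from (i). The quantity $e_i(\top_i)-e_i(\bot_i)$ is a difference of two unilateral increments of $J$, so it is at most $2\ell_i$.

(iii) Move the agents from $y$ to $y'$ one at a time, and apply (i) to each move.

(iv) The function $G_i^u$ is supermodular on $\Pi_i$. Therefore

$$G_i^u(q\vee x_i^u)-G_i^u(q)\ge G_i^u(x_i^u)-G_i^u(q\wedge x_i^u)\ge-\rho_i^u.\qquad\blacksquare$$

### A.2 Theorem 1 (Containment)

Let $z$ maximize $F$, and define the running joins

$$y_i^u=z_i\vee\bigvee_{v\le u}x_i^v.$$

They are nondecreasing in $u$, satisfy $y_i^u\ge x_i^u$, and equal $z_i$ for $u<-M$.

Let $\xi_1,\dots,\xi_n$ be independent and uniform on $\{1,\dots,w\}$. Put $Y^t=(y_i^{t+\xi_i})_{i=1}^n$. Then $Y^t\le Y^{t+1}$, and $Y^t=z$ for $t\le-M-w-1$. Also, $Y^t\ge x^0$ for $t\ge0$.

**Step 1: one shift.** Define

$$d_i^u(t)=F(y_i^u,\sigma^t_{-i})-F(y_i^{u-1},\sigma^t_{-i}).$$

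Apply Lemma 1(iii) to $Y^t\le Y^{t+1}$. In the term for agent $i$, lower each teammate from $y_j^{t+\xi_j}$ to $x_j^{t+\xi_j}$. By Lemma 1(i), this cannot increase the term. Since $\xi_i$ is independent of the other offsets,

$$\mathbb EF(Y^{t+1})-\mathbb EF(Y^t)\ge\sum_i\frac1w\sum_{u=t+2}^{t+w+1}d_i^u(t).\tag{6}$$

**Step 2: stopping at a random window.** Let $T$ be independent of the offsets and uniform on $\{0,\dots,w^2-1\}$. Put $c_t=\Pr(T>t)$. Then $|c_{t+1}-c_t|\le w^{-2}$, and $c_t=0$ for $t\ge w^2-1$. Multiply (6) by $c_t$ and sum over $t$. The left side telescopes, giving

$$\mathbb EF(Y^T)-F(z)\ge\sum_{i,u}B_i^u,\qquad B_i^u=\frac1w\sum_{t=u-w-1}^{u-2}c_t\,d_i^u(t).\tag{7}$$

Only trained rungs contribute. If $u<-M$, then $d_i^u=0$. If $u>M$, then every $c_t$ in $B_i^u$ is zero.

**Step 3: one rung.** Fix $i$ and $|u|\le M$, and let $\Delta_i^u=e_i(y_i^u)-e_i(y_i^{u-1})$. By Lemma 1(i), all values of $d_i^u(\cdot)$ lie in an interval of length $\Delta_i^u$.

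Let $\bar c\in[0,1]$ be the mean of the $w$ coefficients $c_t$ in $B_i^u$. The numbers $c_t-\bar c$ sum to zero and have magnitude at most $1/w$. Hence

$$B_i^u\ge\bar c\cdot\frac1w\sum_{t=u-w-1}^{u-2}d_i^u(t)-\frac{\Delta_i^u}{w}.$$

This range of $t$ differs from the range in (5) by the exchange of one term. Since $y_i^u=y_i^{u-1}\vee x_i^u$, Lemma 1(iv) gives

$$\frac1w\sum_{t=u-w-1}^{u-2}d_i^u(t)\ge G_i^u(y_i^u)-G_i^u(y_i^{u-1})-\frac{\Delta_i^u}{w}\ge-\rho_i^u-\frac{\Delta_i^u}{w}.$$

Thus $B_i^u\ge-\rho_i^u-2\Delta_i^u/w$.

**Step 4: summation.** The $\Delta_i^u$ telescope, so their total is at most $2\Lambda$ by Lemma 1(ii). By (7),

$$\mathbb EF(Y^T)\ge F(z)-\rho(x)-4\Lambda/w.$$

Some realization $\overline y$ of $Y^T$ attains this bound, and $\overline y\ge x^0$.

To obtain $\underline y$, reverse every lattice order, replace $u$ by $-u$, and replace $\lambda$ by $\beta-\lambda$. This preserves supermodularity, the family of windows, the boundary condition, $F$ and $\rho$. The same argument then gives $\underline y\le x^0$ in the original order. $\blacksquare$

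### A.3 Lemma 2 (Random anchors)

*Let $\beta,\kappa>0$. There is a function $D\ge0$, with average at most $2\Lambda\kappa/\beta$ on $[0,\beta]$, such that any two joint policies $y,y'$ within $\delta$ of $\max F_\lambda$ satisfy*

$$e(y')-e(y)\le D(\lambda)+2\delta/\kappa.$$

*Proof.* By (4), $F_\lambda=F_0+\lambda e$. For all real $\lambda$, put $\phi(\lambda)=\max_y[F_0(y)+\lambda e(y)]$. This function is convex. Its secant slope $m(\lambda)=(\phi(\lambda+\kappa)-\phi(\lambda))/\kappa$ is nondecreasing and lies in $[e(\bot),e(\top)]$.

Set $D(\lambda)=m(\lambda)-m(\lambda-\kappa)\ge0$. Then

$$\int_0^\beta D=\int_{\beta-\kappa}^{\beta}m-\int_{-\kappa}^{0}m\le2\Lambda\kappa.$$

Moreover,

$$\phi(\lambda+\kappa)\ge\phi(\lambda)-\delta+\kappa e(y'),\qquad \phi(\lambda-\kappa)\ge\phi(\lambda)-\delta-\kappa e(y).$$

Adding these inequalities and dividing by $\kappa$ proves the claim. $\blacksquare$

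### A.4 Theorem 2 (Near-optimality)

Take $\underline y$ and $\overline y$ from Theorem 1, and put $\delta=\rho+4\Lambda/w$. Lemma 1(iii), followed by Lemma 1(i) and (5), gives

$$\begin{aligned}F(x^0)-F(\underline y)&\ge\sum_i\big[F(x_i^0,\underline y_{-i})-F(\underline y)\big]\\&\ge\sum_i\big[G_i^0(x_i^0)-G_i^0(\underline y_i)-e_i(x_i^0)+e_i(\underline y_i)\big]\\&\ge-\rho-\big(e(\overline y)-e(\underline y)\big).\end{aligned}$$

The last step uses $e(x^0)\le e(\overline y)$.

Apply Lemma 2 with $\kappa=\beta^2$, so that $D$ has average at most $2\Lambda\beta$. Since $\rho\le\delta$, $\beta\le1$ and $1/w=\beta^3$,

$$\max F-F(x^0)\le\delta+\rho+D(\lambda)+\frac{2\delta}{\beta^2}\le D(\lambda)+\frac{4\delta}{\beta^2}=D(\lambda)+\frac{4\rho}{\beta^2}+16\Lambda\beta.$$

Passing from $F$ to $J$ costs at most $\beta\Lambda$. $\blacksquare$

### A.5 Theorem 3 (Convergence)

Condition on $\lambda$ and define the potential

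$$\Phi(x)=\sum_{t=-M-w}^{M-1}F(\sigma^t).$$

The sum includes every window that contains a trained rung. By (5), replacing a trained rung $x_i^u$ by $p$ changes $\Phi$ by exactly $G_i^u(p)-G_i^u(x_i^u)$.

There are $2M+w\le3w^2$ terms, and the values of $F$ lie in an interval of length $2\Lambda$. So the values of $\Phi$ lie in an interval of length $6\Lambda w^2$.

Let $x(0),\dots,x(K)$ be the ladders obtained by running $K$ updates. There are at most $3nw^2$ trained pairs $(i,u)$. Each call has expected error at most $(1+\beta)\eta\le2\eta$ for $G_i^u$. Therefore

$$\mathbb E\big[\Phi(x(j+1))-\Phi(x(j))\big]\ge\frac{\mathbb E\rho(x(j))}{3nw^2}-2\eta.$$

Summing over $j<K$ shows that the uniformly chosen iterate satisfies

$$\mathbb E\rho(x(k))\le\frac{18n\Lambda w^4}{K}+6nw^2\eta\le\frac{2\Lambda}{w}.$$

For (a), average Theorem 2 over $\lambda$. The expected error is at most $(17+2+8)\Lambda\beta$. Taking $w=\lceil(27\Lambda/\varepsilon)^3\rceil$ gives the stated number of calls.

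For (b), note that $g\le\Lambda$, so $w\ge12$. Markov's inequality gives $\rho<8\Lambda/w$ with probability at least $3/4$. In that event $\rho+4\Lambda/w<g$. Both policies in Theorem 1 then equal the optimum, and so does $x^0$. $\blacksquare$

### A.6 Theorem 4 (Ordered Dec-POMDPs)

**The lattice.** A *plan* for agent $i$ gives, for each $h$, a feasible pair $(s_h,a_h)$ as a function of $(o_i,\omega_{i,1},\dots,\omega_{i,h-1})$. It must obey the initial condition and the transition equation. Let $\Pi_i$ be the finite set of plans.

By items 2 and 3 of Definition 2, pointwise joins and meets of plans are plans. By item 4, the expected return is supermodular on $\prod_i\Pi_i$. Every deterministic decentralized policy induces a joint plan, and randomized policies are mixtures of these. Hence $J^*$ is at least the optimal decentralized return.

The least plan always takes the least feasible action. To see this, suppose it is at $(s,a)$ while another plan is at $(s',a')$ with $s\le s'$. The pair $(s,a\wedge a')$ is feasible, so $a\le a'$. The map $\psi$ is monotone, so the next states are again ordered. Likewise, the greatest plan always takes the greatest feasible action. Both are known Markov policies.

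**The single-agent problem.** Fix a distribution $P$ over teammates' plans, sampled independently at the start of each episode. Given $o_i$, the scenario and the teammates' trajectories are independent of agent $i$'s noise. Any plan of agent $i$ therefore has return $\mathbb E\sum_h\bar r_h(o_i,s_h,a_h)$, where

$$\bar r_h(o,s,a)=\mathbb E\big[r_h\big(\theta,(s,a),(s_{j,h},a_{j,h})_{j\ne i}\big)\,\big|\,o_i=o\big].$$

This is the value of an MDP on $O\times S$. By backward induction, a deterministic Markov policy is optimal among all plans.

**The learner.** We use reward-free exploration (Jin et al., 2020, Theorem 3.1). In a tabular finite-horizon MDP, it collects data from which, with probability $1-\zeta'$, one can compute a $\tau$-optimal policy for every reward function with values in $[0,1]$ simultaneously. Its episodes and time are polynomial in the MDP's size, $1/\tau$ and $\log(1/\zeta')$. Planning by value iteration gives deterministic Markov policies.

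Call $(h,o,s)$ *reachable* if some policy visits it with probability at least $2\tau$. Planning for its indicator reward then gives a policy that visits it with probability at least $\tau$.

For each triple and each feasible action $a$, run the corresponding policy with $a$ played at step $h$ on a visit, drawing fresh teammates in every episode. The visit event depends only on $(o_i,\omega_i)$. So the rewards seen on visits are independent with mean $\bar r_h(o,s,a)$. Use

$$O\big(\tau^{-3}\log(H|O||S||A|/\zeta')\big)$$

episodes for each tuple. By Chernoff and Hoeffding bounds, with probability $1-\zeta'$ the estimates at all reachable triples are within $\tau/H$. Set the estimates at unvisited tuples to zero.

Using the estimates changes the value of any policy by at most $\tau+2\tau|O||S|$. Planning with them therefore loses at most $7\tau|O||S|$. With $\tau=\eta/(14|O||S|)$ and $\zeta'=\eta/4$, this is an $\eta$-accurate learner of polynomial cost.

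**The algorithm.** Initialize all trained rungs at $\bot_i$. Every rung is then a Markov policy throughout training, so general plans are never stored or executed.

Apply Theorem 3(a) with $\Lambda=n$ and expected error $\varepsilon/4$. By Markov's inequality, each run is $\varepsilon/2$-optimal with probability at least $1/2$. Make $\lceil\log_2(2/\zeta)\rceil$ independent runs. Estimate their returns to within $\varepsilon/4$, with total failure probability $\zeta/2$, and keep the best. $\blacksquare$

### A.7 Proposition 1 (Ablations)

(a) For $z\in\{0,1\}^n$, let $J_z(y)=\mathbf 1[y=z]$. This is a stag hunt in the order that has $z$ on top. Let the learner return action $0$ whenever that answer is $\eta$-optimal, and action $1$ otherwise.

Fix the algorithm's randomness and consider the transcript in which all rewards and answers are $0$. An episode rules out one $z$. A call with distribution $P$ rules out only those $z$ with $P(z_{-i})>\eta$, and there are at most $2/\eta$ of them. For all but $2N/\eta+1$ values of $z$, this transcript occurs and the output is wrong. Averaging over $z$ proves the claim.

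(b) Given a simple graph with $n$ vertices and edge set $E$, let agent $i$ choose $(p_i,q_i)\in\{0,1\}^2$. Take the return

$$\sum_{\{i,j\}\in E}(p_iq_j+q_ip_j)-n\sum_ip_iq_i.$$

It has increasing differences between agents. Changing a policy from $(1,1)$ to $(1,0)$ gains $n$ and loses at most $n-1$, so no optimum uses $(1,1)$. The optimal value is therefore the size of a maximum cut. The values are integers in a range of length $O(n^2)$. After rescaling to $[0,1]$, a sufficiently small accuracy of order $n^{-2}$ solves MAX-CUT.

For (c) and (d), take two agents with binary actions and $\beta=0$. The partner of rung $u$ plays rung $u$ with probability $1/w$. It plays a higher rung with probability $(1-1/w)/2$, and a lower rung with the same probability.

(c) Let $J(1,1)=1$, $J(0,0)=1-1/w$, and $J=0$ otherwise, with $\Lambda=2$. Set all trained rungs to $0$. At any such rung, action $1$ earns at most $(1-1/w)/2$, and action $0$ earns at least $(1-1/w)(1+1/w)/2$. Hence $\rho=0$. The only joint policy below $x^0$ is $(0,0)$ itself, and it loses $1/w=\Lambda/(2w)$.

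(d) Let $J(y)=\mathbf 1[y_1=y_2]$, $x_1^u=\mathbf 1[u\ge0]$ and $x_2^u=\mathbf 1[u\ge1]$. Each agent has regret $1/w$ at rung $0$ and no regret elsewhere. Thus $\rho=2/w$, while $J(x^0)=0$ and $J^*=1$. $\blacksquare$
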